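# STOCHASTIC ORDER AND THE LIMITS OF BIAS REDUCTION IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

An estimator of a distribution *preserves order* if moving an observation to the right never raises the estimated cdf. Kernel estimators with a nonnegative kernel and a nonrandom bandwidth have this property. The iterated transformation estimator of Ruppert and Cline converges faster and is still a probability density. We ask whether it can be improved so as to preserve order as well.

It cannot. On a smooth three-parameter family, obtained for instance by adding skewness to the normal family, no order-preserving estimator, linear or not, has $L_1$ error $o_P(n^{-2/5})$ outside a null set of parameters. On the normal family itself, order can be preserved at the rate $n^{-1/2}$.

We also measure the departure from order preservation by a number $\nu$, the reversal. Consider densities that are bounded below and have $\beta\ge3$ bounded derivatives near an interval, with a local $L_1$-type loss. For $n^{-2/5}\le\nu\le1$, the minimax risk among all estimators with reversal at most $\nu$ has exact order $(n^{\beta}\nu^{\beta/2-1})^{-1/(2\beta+1)}$. The Ruppert–Cline estimator, with at least $\beta/2$ steps and suitable bandwidths, attains this order throughout the range.

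*Key words and phrases.* Bias reduction, lower bounds, monotone estimators, saturation, stochastic order, transformation-kernel estimators.

## 1. Introduction

Let $X_1,\dots,X_n$ be iid with density $f$ and cdf $F$. Let $K$ be a symmetric probability density with cdf $\bar K$, and put $K_h(u)=h^{-1}K(u/h)$. The kernel density estimator (KDE) is the derivative of
$$\hat F(x)=n^{-1}\sum_{i=1}^n\bar K\{(x-X_i)/h\}.$$
Nonnegativity of $K$ has two consequences. First, $\hat F$ is nondecreasing in $x$. Second,
$$\hat F(x)\text{ is nonincreasing in each }X_i,\quad\text{for every }x. \tag{1.1}$$
We say that an estimator satisfying (1.1) *preserves order*. For a proper cdf this means that no estimated quantile decreases when an observation increases. It corresponds to the monotonicity that Bickel and Lehmann (1975) require of a measure of location. The class contains histograms with fixed cells and KDEs computed after a fixed increasing transformation. It also contains nonlinear estimators, such as those obtained by smoothing the sample quantile function with nonnegative weights.

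The cost of a nonnegative kernel is an $L_1$ error of order at least $n^{-2/5}$, however smooth $f$ may be [Devroye and Penrod (1984)]. Several nonlinear methods reduce the order of the bias while keeping the estimate nonnegative; see Abramson (1982), Gajek (1986) and Jones, Linton and Nielsen (1995).

The transformation-kernel density estimator (TKDE) of Ruppert and Cline (1994) stays especially close to the KDE. It maps the data through the current estimate of the cdf, applies a KDE, maps back and repeats. After $t$ steps its pointwise error is $O_P(n^{-2t/(4t+1)})$ where $f$ is positive and has $2t$ bounded derivatives. This rate is optimal [Stone (1980)]. Each step preserves order if its transformation is held fixed. Moreover, with a relatively small last bandwidth, the TKDE is asymptotically equivalent at a point to the order-preserving estimator that transforms by the true $F$ (their Theorem 2.3). One might therefore hope that some version of the method has both a faster rate and property (1.1).

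We show that no estimator has both. We then determine how far (1.1) must fail for a given accuracy, and show that a suitably tuned TKDE violates it by no more than is necessary, up to constants.

The nearest earlier results are of three kinds. The saturation of positive *linear* operators is classical [Korovkin (1960)], and we borrow Korovkin's nonnegative test functions with a double zero. A deterministic nonlinear analogue is the accuracy barrier for monotone difference schemes [Harten, Hyman and Lax (1976)]. Finally, Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the bias–variance trade-off of arbitrary estimators by controlling how their expectations change with the model. We use that idea too. Their bounds involve no order restriction and give no obstruction in a regular parametric model. We know of no earlier rate barrier for the class (1.1).

The difficulty is that (1.1) restricts only the cdf, which the empirical cdf estimates at the rate $n^{-1/2}$ while preserving order. Roughly, our argument shows that accuracy $\varepsilon$ forces $\hat F(x)$ to respond mainly to observations within $\varepsilon^{1/2}$ of $x$. The increments of $\hat F$ on that scale must then be noisy.

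Section 2 states the results. Section 3 shows that the barrier can be evaded in a two-parameter family, and also at a single point. Section 4 has further comments, and the proofs are in Section 5.

## 2. Asymptotics

An *estimator* is a bounded measurable function $\hat F(x)=\hat F(x;X_1,\dots,X_n)$ that is absolutely continuous in $x$, with derivative $\hat f$. It need not be symmetric in the data, and $\hat f$ may take negative values. The loss is
$$\ell=|\hat F(0)-F(0)|+\int_0^1|\hat f-f|.$$
Thus $|\hat F-F|\le\ell$ on $[0,1]$. If $\hat F(-\infty)=0$, then $\ell\le\int_{\mathbb R}|\hat f-f|$, so our lower bounds apply to the usual $L_1$ error.

For a statistic $S$, let $V_i^+(S)$ be its total upward variation as $X_i$ runs from $-\infty$ to $\infty$ with the other observations fixed. The *reversal* of $\hat F$ over a class of densities is
$$\sup_f\ \sup_{0\le x\le1}\ \sum_{i=1}^nE_fV_i^+\{\hat F(x)\},$$
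with outer expectation if needed. An order-preserving estimator has reversal 0. For a kernel estimator with a signed kernel, the reversal is the integral of the negative part of the kernel.

We use the following assumptions.

**(A1)** $f_0$ is a continuously differentiable density, positive on $[-2,2]$, with $\int(1+|z|)|f_0'(z)|\,dz<\infty$. For $\theta\in\Theta=[-d,d]^3$, where $0<d\le1/10$, $f_\theta$ is the density of $T_\theta(Z)$, where $Z\sim f_0$ and
$$T_\theta(z)=\theta_1+(1+\theta_2)z+\theta_3\rho(z),\qquad\rho(z)=(1+z^2)^{1/2}.$$

**(A2)** $\beta\ge3$ is an integer and $0<a<\min(L,1/4)$. The class $\mathcal F$ consists of the densities that, on $[-2,2]$, are $\beta$ times continuously differentiable and satisfy $f\ge a$ and $|f^{(l)}|\le L$ for $0\le l\le\beta$.

**(A3)** $t\ge\beta/2$ is an integer. $K$ is a symmetric probability density, supported in $[-1,1]$, with $\beta+2$ continuous derivatives on $\mathbb R$. $\hat F_1$ is the cdf of the KDE with bandwidth $h_1$. For $2\le j\le t$, with $g=\hat F_{j-1}$, $Y_i=g(X_i)$ and $h_j\le1/2$,
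$$\hat F_j(x)=\frac1n\sum_{i=1}^n\int_0^{g(x)}\{K_{h_j}(u-Y_i)+K_{h_j}(u+Y_i)+K_{h_j}(2-u-Y_i)\}\,du.$$

The parameters in (A1) govern location, scale and skewness. For normal $f_0$ this is a subfamily of the sinh–arcsinh distributions of Jones and Pewsey (2009). The estimator in (A3) is the uniform-target TKDE, with the boundary reflection used by Ruppert and Cline.

**THEOREM 2.1.** *Assume (A1). There is a constant $C$, depending only on $f_0$ and $d$, such that for every $n$, every $\varepsilon>0$ and every estimator with reversal at most $\nu$ over $\{f_\theta\}$,*
$$\frac1{|\Theta|}\int_\Theta P_\theta(\ell\le\varepsilon)\,d\theta\le Cn^{2/5}(\varepsilon+\nu). \tag{2.1}$$

Taking $\varepsilon=sn^{-2/5}$, applying Fatou's lemma and letting $s\downarrow0$ gives the following.

**COROLLARY 2.1.** *Assume (A1). For any sequence of order-preserving estimators, the set of $\theta$ at which $\ell=o_P(n^{-2/5})$ has Lebesgue measure zero. The same is true if the reversal is $o(n^{-2/5})$.*

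The next theorem says what a given amount of reversal can buy. For $\nu\ge0$ define
$$\mu=\min\{1,\max(\nu,n^{-2/5})\},\qquad r_n(\nu)=\big(n^\beta\mu^{\beta/2-1}\big)^{-1/(2\beta+1)}.$$
This rate equals $n^{-2/5}$ for $\nu\le n^{-2/5}$, and equals the unrestricted rate $n^{-\beta/(2\beta+1)}$ for $\nu\ge1$.

**THEOREM 2.2.** *Assume (A2). There are $c,C>0$, depending only on $\beta,a,L$, such that for all $n$ and all $\nu\ge0$,*
$$c\,r_n(\nu)\le\inf_{\hat F}\ \sup_{f\in\mathcal F}E_f\ell\le C\,r_n(\nu),$$
*where the infimum is over all estimators with reversal at most $\nu$ over $\mathcal F$.*

The upper bound comes from the TKDE.

**THEOREM 2.3.** *Assume (A2) and (A3), and let $h_1=\dots=h_{t-1}=H$ and $h_t=h$. There are $H_0,C>0$ such that, if $n^{-1/2}\le h\le H\le H_0$, then $\hat F_t$ satisfies*
$$\sup_{f\in\mathcal F}E_f\ell\le C\{h^2H^{\beta-2}+(nh)^{-1/2}\}, \tag{2.2}$$
*and its reversal over $\mathcal F$ is at most*
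$$C\{(h/H)^2+(h/H)(nh)^{-1/2}\}. \tag{2.3}$$
*In particular, there is $\kappa>0$ such that, for all large $n$ and all $\nu\in[n^{-2/5},1]$, the bandwidths*
$$H=H_0(n\nu^{5/2})^{-1/(2\beta+1)},\qquad h=\kappa\nu^{1/2}H \tag{2.4}$$
*give reversal at most $\nu$ and risk at most a constant times $r_n(\nu)$.*

**REMARK 2.1.** Hössjer and Ruppert (1995) showed that, for bandwidths of a common order, the leading bias of the TKDE is proportional to $\prod_jh_j^2$ and its leading stochastic term involves a kernel of order $2t$. The form of (2.2) is what their expansion suggests. The point of Theorem 2.3 is (2.3) and its agreement with the lower bound.

## 3. Examples

**EXAMPLE 3.1 (Two parameters).** Let $\Phi$ and $\phi$ be the standard normal cdf and density, and let $m$ be the least positive integer with $\Phi(-m)\le n^{-1/2}$. For integers $|k|\le m$, define
$$Q(k)=X_{(\lceil n\Phi(k)\rceil)}+k/n$$
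from the order statistics. Interpolate linearly, continue with slope 1 outside $[-m,m]$, and put $\hat F=\Phi\circ Q^{-1}$. The function $Q$ is strictly increasing, and each of its values is nondecreasing in each observation. Hence $\hat f$ is a probability density and $\hat F$ preserves order.

**PROPOSITION 3.1.** *For every normal density $f$, this estimator satisfies $\int_{\mathbb R}|\hat f-f|=O_P(n^{-1/2})$.*

So order preservation costs nothing in rate when only the location and scale of a normal density are unknown. One further parameter brings in the barrier $n^{-2/5}$.

**EXAMPLE 3.2 (One point).** Choose a smooth, even, compactly supported $M$ with $\int M=0$ such that the moments of $\phi+M$ of orders $1,\dots,\beta-1$ vanish. Choose a smooth $\chi$, supported in $[-1,1]$, with $\chi'(0)=1$ and with $\sup|\chi|$ so small that $|\chi(s)M'(u)|\le\phi(s-u)$ for all $s,u$. Differentiation in $X_i$ shows that
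$$\hat F(x)=n^{-1}\sum_{i=1}^n\big[\Phi\{(x-X_i)/h\}+\chi(x/h)M(X_i/h)\big]$$
preserves order. Yet $\hat f(0)$ is the kernel estimate with the higher-order kernel $\phi+M$. Thus (1.1) alone imposes no barrier at one prescribed point.

## 4. Further comments

By Theorem 2.2, any sequence of estimators with maximal risk $O(n^{-\beta/(2\beta+1)})$ over $\mathcal F$ has reversal bounded away from zero for large $n$. In this sense it must violate (1.1) as much as a fixed higher-order kernel does, up to a constant. No choice of target distribution, number of steps, data-based bandwidth or final correction can avoid this.

Ruppert and Cline shrink the last bandwidth to obtain a simple limit law, at some cost in rate. Theorem 2.3 shows that the same device moves the TKDE toward order preservation, and Theorem 2.2 shows that every estimator pays in rate for such a move. The rate-optimal choice (2.4) also enlarges the earlier bandwidths. At $\nu=n^{-2/5}$ they no longer tend to zero, and $h$ has the familiar order $n^{-1/5}$.

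We have not tried to find sharp constants, and the upper bounds concern fixed $t$ and nonrandom bandwidths.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that depend only on the quantities fixed in (A1)–(A3). They may change from line to line.

The lower bounds use two lemmas. Let $\theta\mapsto f_\theta$ be a continuously differentiable map from a cube into the densities in $L_1$. Give $\theta$ a distribution $\Pi$, and write $\mathbb P$ and $\mathbb E$ for the joint law of $\theta$ and the sample.

Let $S=S(\theta;X_1,\dots,X_n)$ be bounded. Let $\psi=\psi_\theta$ be absolutely continuous, with $\psi(\pm\infty)=0$ and $\sup_\theta\int|\psi'|<\infty$. Define
$$D_\psi S=\int\sum_{i=1}^n\int E_\theta(S\mid X_i=y)\,\psi'(y)\,dy\,d\Pi(\theta),$$
where conditioning means integrating out the other observations. This is the mean response of $S$ to a perturbation of the sampling cdf in the direction $\psi$. It is bilinear in $(\psi,S)$. Put $\nu(S)=\sup_\theta\sum_iE_\theta V_i^+(S)$, and let $\|\cdot\|$ be the supremum norm over all arguments.

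**LEMMA 5.1.**

(a) *If $\psi\ge0$, then $D_\psi S\ge-\|\psi\|\,\nu(S)$.*

(b) *$|D_\psi S|\le\|S\|\sup_\theta(n\int\psi'^2/f_\theta)^{1/2}$.*

(c) *If $\psi=v\cdot\nabla_\theta F_\theta$ for a continuous vector field $v(\theta)$, and $\nabla_\theta S$ is bounded and continuous in $\theta$, then*
$$D_\psi S=-\mathbb E(v\cdot\nabla_\theta S)+\int v\cdot\nabla_\theta(E_\theta S)\,d\Pi.$$

**PROOF.** For (a), we may assume $\nu(S)<\infty$. Fix $\theta$ and all observations except $X_i$. Write $S=s_1(X_i)-s_2(X_i)$, with $s_1,s_2$ bounded and nondecreasing and with $s_1$ of total increase $V_i^+(S)$. Then
$$\int(s_1-s_2)\psi'=-\int\psi\,ds_1+\int\psi\,ds_2\ge-\|\psi\|V_i^+(S).$$
Take expectations and sum over $i$.

For (b), write $D_\psi S=\mathbb E\{S\sum_i\psi'(X_i)/f_\theta(X_i)\}$. Given $\theta$, the sum has mean 0 and variance $n\int\psi'^2/f_\theta$. Apply the Cauchy–Schwarz inequality.

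Part (c) is the product rule applied to $E_\theta S=\int S\prod_if_\theta(x_i)\,dx_i$. □

Fix a continuously differentiable $\tau$ with $\tau(u)=u$ on $[-1,1]$, $0\le\tau'\le1$ and $|\tau|\le2$. Write $[u]_\eta=\eta\tau(u/\eta)$.

A difference of two monotone statistics is not monotone. The next lemma shows that its response to distant perturbations can nevertheless be controlled, even after truncation.

**LEMMA 5.2.** *Let $U_0,U_1$ be bounded, with $\nu(U_0),\nu(U_1)\le\nu$, and put $R=[U_1-U_0]_\eta$. Let $\psi,q_0,q_1$ be directions as above, with $0\le q_0,q_1\le C$ and $\psi(x_0)=0$. Suppose that*
$$f_\theta(y)\ge c\ \text{ and }\ |\psi'(y)|\le C/\delta\quad\text{for }|y-x_0|\le4\delta,$$
$$|\psi(y)|\le M\min\{q_0(y),q_1(y)\}\quad\text{for }|y-x_0|\ge2\delta.$$
*Then*
$$D_\psi R\le C\eta(n/\delta)^{1/2}+M(D_{q_0}U_0+D_{q_1}U_1)+CM\nu.$$

**PROOF.** Let $\chi$ equal 1 within $2\delta$ of $x_0$, vanish beyond distance $4\delta$, and be linear in between. Write $\psi=\chi\psi+\psi_+-\psi_-$, where $\psi_\pm$ are the positive and negative parts of $(1-\chi)\psi$. Since $|(\chi\psi)'|\le C/\delta$, Lemma 5.1(b) gives
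$$D_{\chi\psi}R\le C\eta(n/\delta)^{1/2}.$$

As functions of $(U_0,U_1)$, both $U_1-R$ and $U_0+R$ have partial derivatives in $[0,1]$. Hence $\nu(U_1-R)\le2\nu$ and $\nu(U_0+R)\le2\nu$. Apply Lemma 5.1(a) first to $\psi_+$ and $U_1-R$, and then to $Mq_1-\psi_+$ and $U_1$. This gives
$$D_{\psi_+}R\le D_{\psi_+}U_1+CM\nu\le MD_{q_1}U_1+CM\nu.$$
Using $U_0+R$ in the same way,
$$-D_{\psi_-}R\le D_{\psi_-}U_0+CM\nu\le MD_{q_0}U_0+CM\nu.$$
Add the three bounds. □

**PROOF OF THEOREM 2.1.** We have $0.8\le T_\theta'\le1.2$ and $T_\theta([-2,2])\supset[-1.4,1.4]$. So $f_\theta\ge c$ and $|f_\theta'|\le C$ on the latter interval. With $z=T_\theta^{-1}(y)$,
$$\nabla_\theta F_\theta(y)=-f_\theta(y)\,(1,z,\rho(z)). \tag{5.1}$$
By (A1), the components of (5.1) are uniformly bounded and vanish at $\pm\infty$. Their $y$-derivatives are jointly continuous in $(\theta,y)$. Changing variables to $z$ shows that the $L_1$ norms of these derivatives are finite and continuous in $\theta$. By Scheffé's lemma, $\theta\mapsto f_\theta$ is continuously differentiable in $L_1$.

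Let $\Pi$ be uniform on $\Theta$. The divergence theorem gives
$$\Big|\int v\cdot\nabla_\theta(E_\theta S)\,d\Pi\Big|\le C\|v\|_{C^1}\|S\|. \tag{5.2}$$

Let $p$ be the left side of (2.1), and put
$$e=\hat F-F_\theta,\qquad\delta=n^{-1/5}/10,\qquad\eta=4\varepsilon\delta.$$
There are at least $1/(2\delta)$ intervals $[j\delta,(j+1)\delta]$ in $[0,1]$. When $\ell\le\varepsilon$, the increment of $e$ exceeds $\eta$ in absolute value on at most $\varepsilon/\eta=1/(4\delta)$ of them. Hence one of these intervals, say $[x_0,x_1]$, is such that
$$G=\{|e(x_0)|\le\varepsilon,\ |e(x_1)|\le\varepsilon,\ |e(x_1)-e(x_0)|\le\eta\}$$
has $\mathbb P(G)\ge p/2$. For $i=0,1$ put $U_i=[e(x_i)]_\varepsilon$, so that $\nu(U_i)\le\nu$. Let $R=[U_1-U_0]_\eta$.

With $z_i=T_\theta^{-1}(x_i)$, define
$$q_i(y)=f_\theta(y)\{\rho(z)-\rho(z_i)-\rho'(z_i)(z-z_i)\},\qquad\psi(y)=f_\theta(y)(z-z_0)/\delta.$$
By (5.1), each of these has the form $v\cdot\nabla_\theta F_\theta$. The norm $\|v\|_{C^1}$ is at most $C$ for $q_i$ and at most $C/\delta$ for $\psi$.

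Since $q_i(x_i)=0$, the field for $q_i$ satisfies $v\cdot\nabla_\theta U_i=0$. Lemma 5.1(c) and (5.2) give
$$D_{q_i}U_i\le C\varepsilon. \tag{5.3}$$
Since $\psi(x_0)=0$ and $\psi(x_1)\ge c$, the field for $\psi$ satisfies
$$-v\cdot\nabla_\theta R=\tau'\{(U_1-U_0)/\eta\}\,\tau'\{e(x_1)/\varepsilon\}\,\psi(x_1)\ge c1_G.$$
Therefore
$$D_\psi R\ge cp-C\eta/\delta. \tag{5.4}$$

Because $\rho''$ is positive and continuous and $|z_i|\le2$,
$$q_i(y)\ge cf_\theta(y)\min(|y-x_i|^2,|y-x_i|).$$
If $|y-x_0|\ge2\delta$, then $|y-x_i|\ge|y-x_0|/2\ge\delta$. For such $y$ it follows that $q_i(y)\ge c\delta f_\theta(y)|y-x_0|\ge c\delta^2|\psi(y)|$. Lemma 5.2 thus applies with $M=C\delta^{-2}$. With (5.3) and (5.4), it yields
$$p\le C\{\varepsilon+\varepsilon(n\delta)^{1/2}+\delta^{-2}(\varepsilon+\nu)\}\le Cn^{2/5}(\varepsilon+\nu).\qquad\square$$

**PROOF OF THE LOWER BOUND IN THEOREM 2.2.** Let $\varepsilon>0$ be an upper bound for the maximal risk of an estimator with reversal at most $\nu$. Fix $0<\delta\le H\le1/8$. We perturb a flat density on many windows at once, as in Assouad's (1983) method.

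Let $F_0$ have a density that is constant on $[-2,2]$, with value strictly between $a$ and $\min(L,1/4)$. Let $\omega$ be smooth, with $0\le\omega\le1$, $\omega=1$ on $[-1,1]$ and support in $(-2,2)$. For $1\le k\le m=\lfloor1/(8H)\rfloor$, let $y_k$ be the midpoint of $W_k=[8(k-1)H,8kH]$, and put $u_k=(y-y_k)/H$. For $\theta\in[-1,1]^{3m+1}$ define
$$F_\theta(y)=F_0(y)+\gamma\theta_0\omega(y)+\gamma H^{\beta+1}\sum_{k=1}^m\sum_{l=0}^2\theta_{kl}u_k^l\omega(u_k).$$
For a small constant $\gamma>0$, every $f_\theta$ lies in $\mathcal F$.

Under $\Pi^*$, let the coordinates of $\theta$ be independent. Each is uniform on $[-1,1]$ with probability $1/2$, and equals each endpoint with probability $1/4$. Write $\mathbb E^*$ for the corresponding joint expectation, and put $\ell_k=\int_{W_k}|\hat f-f_\theta|$. Fix $k$ such that
$$\mathbb E^*\ell_k\le\varepsilon/m\le16H\varepsilon. \tag{5.5}$$
Obtain $\Pi$ from $\Pi^*$ by making $\theta_0,\theta_{k0},\theta_{k1},\theta_{k2}$ uniform. Then $\Pi\le16\Pi^*$. If one of these four coordinates is instead fixed at an endpoint, the resulting measure is at most $32\Pi^*$. So for a constant vector $v$ involving only these coordinates, the fundamental theorem of calculus gives
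$$\Big|\int v\cdot\nabla_\theta(E_\theta S)\,d\Pi\Big|\le C|v|\,\mathbb E^*|S|. \tag{5.6}$$

Write $u=u_k$, $e=\hat F-F_\theta$ and $x_*=y_k+4H$. For $x=y_k+sH$ with $0\le s\le1$, put
$$b_x(y)=\omega(u)\{1-(u-s)^2/9\},\qquad q_x(y)=\omega(y)-b_x(y).$$
Both functions take values in $[0,1]$. Also $b_x(x)=1$, $b_x(x_*)=0$ and
$$q_x(y)\ge(y-x)^2/(9H^2)\quad\text{when }|u|\le2. \tag{5.7}$$
The direction $\omega(y)$ corresponds to a constant vector with $|v|\le C$, and $b_x$ to one with $|v|\le CH^{-\beta-1}$. Moreover $|e(x)|\le\ell$ and $|e(x)-e(x_*)|\le\ell_k$. By Lemma 5.1(c), (5.5) and (5.6),
$$D_\omega e(x)\le1+C\varepsilon,\qquad D_{b_x}\{e(x)-e(x_*)\}\ge1-C\varepsilon H^{-\beta}.$$
Lemma 5.1(a) gives $D_{b_x}e(x_*)\ge-\nu$. Consequently
$$D_{q_x}e(x)\le C\varepsilon H^{-\beta}+\nu. \tag{5.8}$$

By (5.5), some interval $[x_0,x_1]\subset[y_k,y_k+H]$ of length $\delta$ satisfies $\mathbb E^*|e(x_1)-e(x_0)|\le32\varepsilon\delta$. Put $U_i=e(x_i)$, $\eta=1024\varepsilon\delta$ and $R=[U_1-U_0]_\eta$. Markov's inequality gives $\mathbb P(|U_1-U_0|\le\eta)\ge1/2$.

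The direction $\psi(y)=\omega(u)(y-x_0)/\delta$ has $\psi(x_0)=0$ and $\psi(x_1)=1$, and its vector has $|v|\le CH^{-\beta}/\delta$. As in (5.4),
$$D_\psi R\ge1/2-C\varepsilon H^{-\beta}.$$
By (5.7), Lemma 5.2 applies to $q_{x_0}$ and $q_{x_1}$ with $M=18(H/\delta)^2$. Using (5.8), we obtain a constant $C_1$ such that
$$1\le C_1\{\varepsilon(n\delta)^{1/2}+(H/\delta)^2(\varepsilon H^{-\beta}+\nu)\}. \tag{5.9}$$

We also need the unrestricted bound. Let $S=[e(y_k)-e(x_*)]_{512\varepsilon H}$. The same use of Markov's inequality and Lemma 5.1(c) gives $D_{b_{y_k}}S\ge1/2-C\varepsilon H^{-\beta}$. Lemma 5.1(b) gives $D_{b_{y_k}}S\le C\varepsilon(nH)^{1/2}$. With $H=n^{-1/(2\beta+1)}/8$, these imply
$$\varepsilon\ge cn^{-\beta/(2\beta+1)}. \tag{5.10}$$

Now write $r=r_n(\nu)$. From its definition,
$$r\le n^{-2/5}\le\mu,\qquad n(r/\mu)^{1/\beta}\mu^{1/2}=r^{-2}. \tag{5.11}$$
We may assume $\varepsilon\le r$. Put $C_2=2C_1(8^\beta+1)$. If $\mu>1/C_2$, then (5.10) gives $\varepsilon\ge cr$.

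Otherwise $\mu<1$, since we may take $C_1\ge1$, and so $\nu\le\mu$. Choose $H=(r/\mu)^{1/\beta}/8$ and $\delta=(C_2\mu)^{1/2}H\le H$. The second term on the right of (5.9), including its factor $C_1$, is then at most $1/2$. Hence $\varepsilon\ge c(n\delta)^{-1/2}\ge cr$, by (5.11). □

We turn to the TKDE. Fix $f\in\mathcal F$ and $x\in[0,1]$, and let $\mathbb F_n$ be the empirical distribution. Put $B=2/a$ and
$$N_j=\{y:|y-x|\le(t-j)BH\},\qquad0\le j\le t,$$
and take $H_0\le1/(tB)$. For $b\in\{h,H\}$ define
$$A_b=b^{-1}\sup_I|(\mathbb F_n-F)(I)|,$$
the supremum being over intervals $I\subset[x-tBb,x+tBb]$. Let $k$ be continuously differentiable and supported in that window; it may depend on the data. Integration by parts gives
$$\Big|\int k\,d(\mathbb F_n-F)\Big|\le bA_b\int|k'|. \tag{5.12}$$
The number of observations in the window is binomial with mean at most $Cnb$. Apply Bernstein's inequality to this number and, conditionally on it, the Dvoretzky–Kiefer–Wolfowitz inequality to the observations in the window. For each fixed $s>0$ this gives
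$$EA_b\le C(nb)^{-1/2},\qquad P(A_b>s)\le Ce^{-c_snb}. \tag{5.13}$$

Put $w_k=H^{\min(k,\beta)}+A_H$. Say that a function $u$ has *order $k$* on an interval if $H^l|u^{(l)}|\le Cw_{k+l}$ there for $0\le l\le\beta$. Set $\hat F_0(y)=y$. The next lemma is a pathwise version of the induction of Ruppert and Cline.

**LEMMA 5.3.** *There are $H_0,c_0>0$ such that the following holds when $h\le H\le H_0$ and $A_H\le c_0$. Let $0\le j<t$ and $g=\hat F_j$. Then $g'\ge a/2$ on $N_j$, and $g'-f$ has order $2j$ there. With $p=(f/g')\circ g^{-1}$, the function $p-1$ has order $2j$ on $g(N_j)$. Finally,*
$$\hat F_{j+1}(y)=\int\bar K\Big\{\frac{g(y)-g(z)}{h_{j+1}}\Big\}\,d\mathbb F_n(z),\qquad y\in N_{j+1}. \tag{5.14}$$

**PROOF.** For $H,A_H\le1$ we have $w_kw_l\le Cw_{k+l}$. Hence orders add under multiplication. If $g'$ has order 0 and is bounded below, then $1/g'$ has order 0. Composition with $g$ or $g^{-1}$ then preserves the order of a function $u$. Indeed, the $l$th derivative of the composite is a sum of terms, each being $u^{(i)}$ times factors $g'$ or $1/g'$ that are differentiated $l-i$ times in total.

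The assertions about $g'$ are immediate for $j=0$. Suppose they hold for $j$. Since $f$ has order 0, so does $g'$, and the assertion about $p$ follows.

For $y\in N_{j+1}$, the interval $g(N_j)$ contains $[g(y)-H,g(y)+H]$. If $j\ge1$, this implies $H\le g(y)\le1-H$, and the formula in (A3) reduces to (5.14). For $j=0$, (5.14) is the definition.

Suppose now that $j+1<t$, and put $k(y,z)=g'(y)K_H\{g(y)-g(z)\}$. Since $g$ is nondecreasing on $\mathbb R$, this vanishes when $y\in N_{j+1}$ and $|z-y|\ge BH$. On $N_{j+1}$,
$$\hat f_{j+1}(y)-f(y)=\int k(y,z)\,d(\mathbb F_n-F)(z)+g'(y)(K_H*p-p)\{g(y)\}. \tag{5.15}$$
We have $H^l|\partial_y^l\partial_zk|\le CH^{-2}$ for $l\le\beta$. By (5.12), the $l$th derivative of the first term is at most $CH^{-l}A_H$.

For the second term, let $i=\min(2,\beta-l)$. Taylor's theorem and the symmetry of $K$ give
$$H^l|(K_H*p-p)^{(l)}|\le CH^{l+i}\sup|(p-1)^{(l+i)}|\le Cw_{2j+l+i}=Cw_{2j+l+2}.$$
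The last equality holds because $l+i=\beta$ whenever $i<2$. Thus $\hat f_{j+1}-f$ has order $2j+2$. In particular $|\hat f_{j+1}-f|\le C(H^2+A_H)$, which is at most $a/2$ if $H_0$ and $c_0$ are small. This completes the induction. □

**PROOF OF THEOREM 2.3.** Let $A_b^*$ be the supremum of $A_b$ over all values of $X_n$, the other observations being fixed. Then $A_b^*\le A_b+(nb)^{-1}$. By (5.13), the event $G=\{A_H^*\le c_0\}$ satisfies $P(G^c)\le Ce^{-c\sqrt n}$. On $G$, Lemma 5.3 holds for every value of $X_n$.

*Risk.* Let $g=\hat F_{t-1}$, with $p$ as in Lemma 5.3. Since $2t\ge\beta$, on $G$ we have
$$H|p'|\le C(H^{\beta-1}+A_H),\qquad H^2|p''|\le C(H^\beta+A_H).$$
The decomposition (5.15) at $y=x$, with bandwidth $h$, gives
$$|\hat f_t(x)-f(x)|\le CA_h+C(h/H)^2(H^\beta+A_H).$$
The integrand in (5.14) is monotone in $z$, with values in $[0,1]$. Its integral against $F$ is $\{K_h*(F\circ g^{-1})\}(g(x))$, and $(F\circ g^{-1})'=p$. Hence
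$$|\hat F_t(x)-F(x)|\le\|\mathbb F_n-F\|+Ch^2H^{-1}(H^{\beta-1}+A_H).$$
On $G^c$ use $\hat f_t\le Ch^{-t}$ and $0\le\hat F_t\le1$. Take expectations, using (5.13) and $E\|\mathbb F_n-F\|\le Cn^{-1/2}$. The resulting bounds are uniform in $x$ and $f$, which proves (2.2).

*Reversal.* Let a dot denote differentiation in $X_n$ with the argument of the function held fixed. On $G$, differentiating (5.14) with $g=\hat F_j$ gives
$$\dot{\hat F}_{j+1}(y)=-\frac1nK_{h_{j+1}}\{g(y)-g(X_n)\}g'(X_n)+\int K_{h_{j+1}}\{g(y)-g(z)\}\{\dot g(y)-\dot g(z)\}\,d\mathbb F_n(z). \tag{5.16}$$
Put $\lambda=(nH)^{-1}1\{X_n\in N_0\}$. We claim that
$$H^l|\partial_y^l\dot{\hat F}_j|\le C\lambda\quad\text{on }N_j,\qquad0\le l\le2,\quad0\le j<t. \tag{5.17}$$
This is trivial for $j=0$. For the induction step, apply $H^l\partial_y^l$ to (5.16), with $h_{j+1}=H$. The first term is then at most $C\lambda$ in absolute value. The integrand of the second is at most $C\lambda/H$ and vanishes outside $N_j$, while $\mathbb F_n(N_0)\le CH$. This proves (5.17).

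Now take $j=t-1$ and $y=x$ in (5.16). The first term is nonpositive. The second is $\int k\,d\mathbb F_n$, where
$$k(z)=K_h\{g(x)-g(z)\}\{\dot g(x)-\dot g(z)\}.$$
This function is supported within $Bh$ of $x$, and (5.17) gives $|k'|\le C\lambda/(hH)$. By (5.12),
$$\Big|\int k\,d(\mathbb F_n-F)\Big|\le C\lambda(h/H)A_h^*.$$
Also $\int k\,dF=(K_h*\xi)(g(x))$, where $\xi(u)=\{\dot g(x)-\dot g(g^{-1}(u))\}p(u)$. Since $\xi(g(x))=0$ and $|\xi''|\le C\lambda H^{-2}$,
$$\Big|\int k\,dF\Big|\le C\lambda(h/H)^2.$$
The Lebesgue integral of $\lambda$ over $X_n\in\mathbb R$ is $2tB/n$. Therefore, on $G$,
$$nV_n^+\{\hat F_t(x)\}\le C\{(h/H)^2+(h/H)A_h^*\}. \tag{5.18}$$

A crude bound suffices on $G^c$. Consider the vector $(\hat F_j(x),\hat F_j(X_1),\dots,\hat F_j(X_n))$. For $j=1$, each coordinate is monotone in $X_n$ and lies in $[0,1]$. By (A3), the vector at each later step is a function of its predecessor, with Lipschitz constant at most $C/h$ in the maximum norm. So $V_n^+\{\hat F_t(x)\}\le Cnh^{-t}$ always. The contribution of $G^c$ to $nEV_n^+$ is thus at most
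$$Cn^2h^{-t}e^{-c\sqrt n}\le C/n\le C(h/H)^2.$$
Together with (5.13), (5.18) and symmetry in the observations, this proves (2.3).

*Bandwidths.* Let $n^{-2/5}\le\nu\le1$, $r=r_n(\nu)$ and $\kappa\le1$. In (2.4) we have $H=H_0(r/\nu)^{1/\beta}\le H_0$. By (5.11),
$$nh=\kappa H_0r^{-2},\qquad h^2H^{\beta-2}\le r,\qquad h\ge\kappa H_0n^{-1/5}.$$
Thus (2.2) and (2.3) apply for large $n$. Since $r\le\nu\le1$, the reversal is at most
$$C(\kappa^2\nu+\kappa^{1/2}\nu^{1/2}r)\le C\kappa^{1/2}\nu.$$
Choose $\kappa$ so that this is at most $\nu$. Then (2.2) bounds the risk by a constant times $r$. □

**PROOF OF THE UPPER BOUND IN THEOREM 2.2.** For $\nu\ge n^{-2/5}$ and large $n$, use Theorem 2.3 with $t=\lceil\beta/2\rceil$, a fixed kernel, and $\min(\nu,1)$ in place of $\nu$. In the remaining cases use the KDE with bandwidth $n^{-1/5}$. It has reversal 0, and the usual bias and variance bounds give it risk at most $Cn^{-2/5}$. □

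**PROOF OF PROPOSITION 3.1.** Let the mean be $\alpha$ and the variance $\sigma^2$. Put $\Delta(z)=\{Q(z)-\alpha\}/\sigma-z$. A change of variables gives
$$\int|\hat f-f|=\int\big|\phi(z)-\phi\{z+\Delta(z)\}\{1+\Delta'(z)\}\big|\,dz. \tag{5.19}$$
Let $\zeta_k=(X_{(\lceil n\Phi(k)\rceil)}-\alpha)/\sigma$ and $J_k=|\Phi(\zeta_k)-\Phi(k)|$. Then $\Delta(k)=\zeta_k-k+k/(n\sigma)$.

We have $m\sim(\log n)^{1/2}$. The mean and variance of a uniform order statistic therefore give
$$EJ_k\le C\{(\Phi(-|k|)/n)^{1/2}+1/n\}\le Cn^{-1/2}e^{-k^2/4},\qquad|k|\le m. \tag{5.20}$$
If $|\zeta_k-k|>1$, then $J_k\ge\phi(|k|+1)$. By Markov's inequality, the probability that this happens for some $|k|\le m$ is at most $Cmn^{-1/2}e^{m^2/4+m}$, which tends to 0.

Outside this event, $|\zeta_k-k|\le J_k/\phi(|k|+1)$ for all $|k|\le m$, and $|\Delta|\le2$ on $[-m,m]$ for large $n$. As $\Delta$ is linear on $[k,k+1]$, the integrand of (5.19) on that interval is at most
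$$Ce^{-k^2/2+C|k|}\{|\Delta(k)|+|\Delta(k+1)|\}.$$
The integral over $[-m,m]$ is thus at most $C\sum_{|k|\le m}e^{C|k|}J_k+C/(n\sigma)$. The integral over $|z|>m$ is at most $4\Phi(-m)+J_m+J_{-m}$. Both are $O_P(n^{-1/2})$, by (5.20) and the choice of $m$. □
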